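# The Price of Finding a Certificate in Smooth Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A branch and bound algorithm stops once its evaluations prove that the best point found is $\epsilon$-optimal. We ask by what factor the cost of finding such a proof must exceed the size of the shortest one, when a function with a known bound on its $k$-th derivatives is minimized over a $d$-dimensional cube. Allowing an arbitrarily small fixed slack in the bound, we determine this factor for all $k$ and $d$. It is bounded for $k\le2$. For $k\ge3$ it has order $\log\log(1/\epsilon)$, with one family of exceptions: for $d\ge2$ and $k=6,8,10,\ldots$ it has order $\log(1/\epsilon)$.

We also show that the quasi branch and bound algorithm qBnB(3), with an $\epsilon$ tolerance in its elimination test, visits at most a constant number of cubes per point of the shortest proof. This holds for problems with interior minimizers, however degenerate. Its Newton iterations contribute the remaining $\log\log(1/\epsilon)$ factor, which no deterministic algorithm can avoid.

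## 1 Introduction

We study guaranteed minimization of a smooth function over a cube. Branch and bound (BnB) algorithms for this task must both find a nearly optimal point and collect enough evaluations to exclude a much better one. We call such a collection of evaluations a *certificate*.

Quasi branch and bound (qBnB) was introduced in [2] and developed for smooth functions by Dym [1]. The algorithm qBnB(2) of [1] uses a bound on second derivatives, and keeps subdividing around a minimizer until the requested accuracy is reached. The algorithm qBnB(3) uses a bound on third derivatives and has the finite termination property: on a non-degenerate problem it needs only finitely many cubes. This is possible because a single evaluation, made exactly at a non-degenerate minimizer, certifies a whole neighborhood. The minimizer still has to be located, and qBnB(3) spends about $\log\log(1/\epsilon)$ Newton iterations on this.

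Is a short certificate always this easy to find? The question concerns both degenerate problems, where finite termination gives no guarantee, and bounds on higher derivatives. We answer it by determining the best possible worst-case ratio between the number of evaluations an algorithm makes on $f$ and the size of the smallest certificate for $f$. The certificate is required to remain valid when the derivative bound is multiplied by a fixed $\kappa>1$, which may be arbitrarily close to $1$.

| Order $k$ of the derivative bound | Optimal ratio, $d\ge2$ | Optimal ratio, $d=1$ |
|---|---|---|
| $1,2$ | $O(1)$ | $O(1)$ |
| $3,4,5$ and $7,9,11,\ldots$ | $\Theta(\log\log(1/\epsilon))$ | $\Theta(\log\log(1/\epsilon))$ |
| $6,8,10,\ldots$ | $\Theta(\log(1/\epsilon))$ | $\Theta(\log\log(1/\epsilon))$ |

The exceptions come from curved valleys. A Taylor polynomial of degree less than $k$ can grow like $|t|^k$ along such a valley. If $k$ is even, then $|t-\theta|^k-|t|^k$ is a polynomial of degree less than $k$. An adversary can therefore slide the minimizer along the valley at every scale, and force a binary search. We show that this is impossible for odd $k$, and that cubic polynomials have no such valleys. Thus the first exception is $k=6$.

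Our results count evaluations in fixed dimension. The algorithm for general $k$ is not intended for implementation. For $k=3$ and interior minimizers, the optimal ratio is attained by qBnB(3).

**Paper organization.** Section 2 contains notation and earlier work, and Section 3 studies certificates. Section 4 analyzes qBnB(3). Sections 5 and 6 prove the upper and lower bounds in the table. Appendix A contains the algebraic part of the upper bound.

## 2 Background

### 2.1 Problem Definition and Notation

Let $\mathcal C_0=[-1,1]^d$, and let $f_*$ be the minimum of $f$ over $\mathcal C_0$. Minimizers may lie on the boundary unless we say otherwise. We use Euclidean norms for vectors and operator norms for derivatives, and write $B_r(x)$ for a closed ball.

Fix $k\ge1$. Let $\mathcal F(L)$ be the class of $C^{k-1}$ functions on $\mathcal C_0$ whose derivative of order $k-1$ is $L$-Lipschitz. Equivalently, this derivative is Lipschitz and $\|D^kf\|\le L$ almost everywhere. An *evaluation* at $y\in\mathcal C_0$ returns the Taylor polynomial $T_yf$ of degree $k-1$. For $f\in\mathcal F(L)$,

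$$\|D^j(f-T_yf)(x)\|\le L\|x-y\|^{k-j},\qquad 0\le j<k.\tag{1}$$

An algorithm receives $\epsilon$, makes evaluations deterministically and adaptively, and returns a point $x$ and a number $\mathrm{lb}$. It is *valid on* $\mathcal F(L)$ if for every $f$ in this class it stops with $\mathrm{lb}\le f_*\le f(x)\le \mathrm{lb}+\epsilon$.

We normalize the objective so that $f\in\mathcal F(1)$, fix $\kappa>1$, and take $\epsilon>0$ sufficiently small. Constants, including those in $O(\cdot)$ and $\lesssim$, depend only on $d,k,\kappa$ unless stated otherwise. We call $(d,k)$ *exceptional* if $d\ge2$ and $k\in\{6,8,10,\ldots\}$. Finally, we fix a smooth function $\beta$ supported in the open unit ball, with $\beta(0)>0$ and $\|D^k\beta\|\le1$.

### 2.2 Instance-dependent analysis of branch and bound

Bounding rules are commonly compared by their convergence order and its effect on clustering near a minimizer [3, 4]. Third order rules appear in [1, 5, 6]. These analyses do not compare an algorithm with the best possible one for the given function.

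For $k=1$ such comparisons are classical. In one dimension, Piyavskii's algorithm [7] is within a constant factor of the smallest certificate, as shown by Danilin [8] and sharpened by Hansen, Jaumard and Lu [9]. Bachoc, Cesari and Gerchinovitz [10] treated all dimensions up to a logarithmic factor, and Zhao [11] recently determined the instance-dependent cost with and without noise. The lower bounds in these last two papers also use slack in the Lipschitz constant. Baran and Demaine [12] found an unavoidable logarithmic ratio for a different problem, that of finding the nearest point on a Lipschitz curve.

For smoother functions, Wang, Balakrishnan and Singh [13] give local minimax rates with noisy evaluations and no certificates. A $\log\log(1/\epsilon)$ lower bound is known for second order methods on strongly convex functions [14], and the simpler of our two constructions is of the same kind. We know of no earlier determination of the optimal ratio for any $k\ge3$. We include $k\le2$ for comparison.

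## 3 Certificates

**Definition 1 (certificate).** A nonempty finite set $Z\subseteq\mathcal C_0$ is an *$\epsilon$-certificate* for $f$ if every $\tilde f\in\mathcal F(\kappa)$ with $T_z\tilde f=T_zf$ for all $z\in Z$ satisfies $\tilde f\ge f_*-\epsilon$. We denote the smallest size of an $\epsilon$-certificate by $N(f,\epsilon)$.

The points evaluated by an algorithm valid on $\mathcal F(\kappa)$ form a certificate. Conversely, an algorithm tailored to $f$ can evaluate a smallest certificate and a minimizer, stop if the answers are the expected ones, and otherwise use a fine grid. So, up to one evaluation, $N(f,\epsilon)$ is the least cost on $f$ of any algorithm valid on $\mathcal F(\kappa)$.

Given a certificate $Z$, we write

$$s(x)=\operatorname{dist}(x,Z),\qquad \Delta=f-f_*+\epsilon,\qquad P_y=T_yf-f_*+\epsilon .$$

The first lemma says that $Z$ comes close to every nearly optimal point. It also says that a cluster of points of $Z$, seen from far away, can be replaced by a single nearby evaluation.

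**Lemma 1.** *There are constants $c>0$, $\alpha\in(0,1)$ and $M\ge3$ such that the following hold.*

1. *$\Delta(x)\ge c\,s(x)^k$ for all $x\in\mathcal C_0$.*
2. *Let $x,y\in\mathcal C_0$ and $\rho=\|x-y\|>0$. Suppose no point of $Z$ has distance from $y$ in $[\rho/M,M\rho]$. Then every $\tilde f\in\mathcal F(1)$ with $T_y\tilde f=T_yf$ satisfies $f(x)-\tilde f(x)\le\alpha\Delta(x)$.*
3. *Under the same assumption, $P_y(x)\ge c\rho^k$.*

*Proof.* 1. Let $s=s(x)>0$. The function $f-(\kappa-1)s^k\beta((\cdot-x)/s)$ is in $\mathcal F(\kappa)$ and equals $f$ near $Z$. Hence its value at $x$ is at least $f_*-\epsilon$.

2. Choose $\alpha<1$ with $2/\alpha-1<\kappa$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ supported in $(-1,1)$ with $\chi_0(0)=1$, and put

$$\chi(\xi)=\chi_0\!\left(\frac{\log(\|\xi-y\|/\rho)}{\log M}\right),\qquad \hat f=f+\frac{\chi}{\alpha}(\tilde f-f).$$

For $1\le j\le k$ we have $\|D^j\chi(\xi)\|\lesssim\|\xi-y\|^{-j}/\log M$, uniformly in $M\ge3$. By (1) and the Leibniz rule, almost everywhere

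$$D^k\hat f=(1-\chi/\alpha)D^kf+(\chi/\alpha)D^k\tilde f+O(1/\log M).$$

The norm of this expression is at most $2/\alpha-1+O(1/\log M)$, which is below $\kappa$ for large $M$. Since $\hat f=f$ near $Z$, we get $\hat f(x)\ge f_*-\epsilon$. This is the claim.

3. Taking $\tilde f=T_yf$ gives $P_y(x)\ge(1-\alpha)\Delta(x)$. Now use part 1 and $s(x)\ge\rho/2$, decreasing $c$ if necessary. ∎

Next we divide the cube according to the geometry of $Z$. The argument uses the farthest point ordering [15], and the linear count is familiar from well-separated pair decompositions [16].

Let $r$ be an integer power of two. We call $(x,r)$ *$K$-crowded* if $B_{Kr}(x)$ contains two points of $Z$ at distance at least $r/K$. A *cell* is a set $\{x:\|x-z\|\le3r,\ s(x)\ge r\}$ with $z\in Z$. An *empty annulus* is a set $\{x:a\le\|x-z\|\le b\}$, with $z\in Z$ and $0<a<b$, such that no point of $Z$ has distance from $z$ in $[a/(4M),4Mb]$.

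**Lemma 2.** *Let $n=|Z|$.*

1. *Consider a family of $K$-crowded pairs in which points sharing the same $r$ are at least $r/K$ apart. The family has $O(n)$ members, with a constant that also depends on $K$.*
2. *For every $a_0>0$, the set $\{x\in\mathcal C_0:s(x)\ge a_0\}$ is covered by $O(n)$ cells and $O(n)$ empty annuli.*

*Proof.* Order $Z$ so that $z_i$ is a farthest point from $\{z_1,\ldots,z_{i-1}\}$. Let $r_i$ be its distance from this set, with $r_1=\infty$. The $r_i$ are nonincreasing. The points of $Z_r=\{z_i:r_i>r\}$ are more than $r$ apart, and every point of $Z$ is within $r$ of $Z_r$.

1. Let $(x,r)$ be crowded, as witnessed by $z,z'$ at distance $t\in[r/K,2Kr]$. Choose points of $Z_{t/3}$ within $t/3$ of $z$ and $z'$. They are distinct and at most $5t/3$ apart. The later of the two, $z_i$, therefore satisfies $t/3<r_i\le5t/3$ and $\|z_i-x\|\le2Kr$. Charge $(x,r)$ to $i$. Each index is charged for boundedly many $r$ and, by a volume argument, boundedly many times for each $r$.

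2. Consider the pairs $(z_i,r)$, where $r\in[a_0/2,2\sqrt d]$ is a power of two and $r<r_i$. If $r\le s(x)<2r$, then $x$ is within $3r$ of $Z_r$. So the cells of these pairs cover the required set. By part 1, only $O(n)$ pairs are $12M$-crowded.

For each $i$, group the remaining pairs into maximal runs of consecutive powers of two. There are $O(n)$ runs in total. For a pair in a run, no point of $Z$ has distance from $z_i$ in $[r/(4M),12Mr]$. Thus the cells of a run from $r'$ to $r''$ lie in the empty annulus with $a=r'$ and $b=3r''$. ∎

## 4 Instance optimality of qBnB(3)

We recall what is needed from [1, Section 5], taking the Newton tolerance there to be $\epsilon/200$. The algorithm is given a Lipschitz constant $L_3$ for the Hessian of an unconstrained problem. To a cube $\mathcal C$ with center $x_{\mathcal C}$ and radius $r$ it assigns a value $\mathbf{qlb}(\mathcal C)$, which is at most $f_*$ whenever $\mathcal C$ contains a minimizer. Either $\mathbf{qlb}(\mathcal C)=\infty$, or the algorithm samples a point $y\in B_{2r}(x_{\mathcal C})$ with

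$$f(y)-\mathbf{qlb}(\mathcal C)\le\frac{\bar\lambda}{2}r^2+\frac{\epsilon}{200},\qquad \bar\lambda=\max\{0,\,5L_3r-\lambda_{\min}(x_{\mathcal C})\}\le6L_3r .\tag{2}$$

Here $\lambda_{\min}$ is the least eigenvalue of the Hessian. For bounded Hessians, each cube takes $O(\log\log(1/\epsilon))$ Newton iterations.

We use the breadth first search of [1], which bisects a longest edge and maintains the best sampled value $\mathrm{ub}$. Our one change is that a cube is subdivided only if $\mathbf{qlb}(\mathcal C)<\mathrm{ub}-\epsilon$, and the search ends when no cube remains. At that time $\mathrm{ub}\le f_*+\epsilon$, since some cube containing a minimizer was left undivided.

**Theorem 1.** *Let $k=3$, and let $f:\mathbb R^d\to\mathbb R$ have a $1$-Lipschitz Hessian whose norm on $\mathcal C_0$ is at most $L_2$. Suppose that $\{f\le f_*+h\}\subseteq[-1+h,1-h]^d$ for some $h>0$. Then qBnB(3), run with any $L_3\ge1$, visits $O(N(f,\epsilon))$ cubes and makes $O(N(f,\epsilon)\log\log(1/\epsilon))$ evaluations. The constants depend only on $d,\kappa,h,L_2,L_3$.*

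No assumption is made on the number of minimizers or on their Hessians. We may also take $L_3=\kappa$, so that the algorithm and the certificate use the same bound.

*Proof.* Let $Z$ be a smallest certificate. All cubes in a generation have the same radius $r$, and all are sampled before any is tested. When they are tested,

$$\mathrm{ub}\le f_*+3L_3r^3+\epsilon.\tag{3}$$

If the generation includes a cube containing a minimizer, this follows from (2). Otherwise such a cube was left undivided earlier, and $\mathrm{ub}\le f_*+\epsilon$.

Suppose $\mathcal C$ is subdivided, and let $y$ be its sample. Then $f(y)-\mathbf{qlb}(\mathcal C)>\epsilon$, so (2) gives $\bar\lambda>0$ and $\epsilon\lesssim r^3$. It follows that $\lambda_{\min}(y)\le(5L_3+2)r$. By (2) and (3), also $\Delta(y)\lesssim r^3$.

Only boundedly many cubes have radius above a given constant, so we may assume $r$ is small. Then $y\in[-1+h,1-h]^d$, and Lemma 1(1) gives $s(y)\le C_1r$ for a constant $C_1$. Let $e$ be a unit eigenvector for $\lambda_{\min}(y)$, and let $\rho=Ar$ for a large constant $A\ge2MC_1$. For small $r$ the points $y\pm\rho e$ lie in $\mathcal C_0$, and

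$$P_y(y+\rho e)+P_y(y-\rho e)=2\Delta(y)+\lambda_{\min}(y)\rho^2\lesssim(1+A^2)r^3 .$$

For large $A$ this sum is smaller than $2c\rho^3$. By Lemma 1(3), some point of $Z$ must have distance from $y$ in $[Ar/M,MAr]$. This point is at least $C_1r$ away from the point of $Z$ nearest to $y$.

Thus $(x_{\mathcal C},r)$, with $r$ rounded to a power of two, is $K$-crowded for a constant $K$. Distinct cubes with the same rounded radius have distinct centers, lying on a grid of spacing $\gtrsim r$. Lemma 2(1) now shows that $O(|Z|)$ cubes are subdivided. ∎

## 5 An optimal algorithm for every order

For general $k$ we alternate two steps. The first is Piyavskii's step [7], which evaluates where the best available lower bound is smallest. We will see that it wastes evaluations only inside empty annuli. The second step replaces the Newton iterations: it guesses the center of the current annulus.

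To make this guess we look for a point about which the Taylor polynomial, after a small correction, is nearly homogeneous of degree $k$. The true center has this property at most scales. If $(d,k)$ is not exceptional, any other such point must be very close to it. These two ideas, few non-homogeneous scales and rigidity of a cone with two vertices, are borrowed from quantitative stratification in geometric analysis [17].

Throughout, $P$ and $Q$ are polynomials of degree less than $k$. For $y\in\mathcal C_0$ and $\delta>0$, define the rescaled epigraph and the truncated distance to it by

$$E(y,P,\delta)=\{(\xi,h):y+\delta\xi\in\mathcal C_0,\ \delta^kh\ge P(y+\delta\xi)\},$$

$$\phi_{y,P}(w,\delta)=\min\{1,\operatorname{dist}(w,E(y,P,\delta))\}.$$

**Definition 2 (approximate homogeneity).** For $\Lambda\ge2$, the pair $(y,P)$ is *$\Lambda$-homogeneous at scale $\delta$* if

$$|\phi_{y,P}(w,\delta)-\phi_{y,P}(w,\tau\delta)|\le1/\Lambda\quad\text{for all }\|w\|\le\Lambda,\ \tau\in[1,2].$$

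The condition becomes stronger as $\Lambda$ grows. The next two propositions are proved in Appendix A. Neither requires a bound on the coefficients of the polynomials.

**Proposition 1.** *There is a constant $C$ such that, for all $y,P$ and $\Lambda\ge2$, the scales at which $(y,P)$ is not $\Lambda$-homogeneous are covered by at most $C$ intervals of the form $[t,\Lambda^Ct]$.*

**Proposition 2.** *Suppose $k\ge3$ and $(d,k)$ is not exceptional. For every $A\ge1$ there are $C,\gamma>0$ with the following property. Let $x,y,z\in\mathcal C_0$, $\delta>0$ and $\Lambda\ge2$, and assume that:*

1. *$y,z\in B_{A\delta}(x)$, $P(x)\le A\delta^k$, and $|P-Q|\le A\delta^k$ on $B_\delta(x)$;*
2. *every $x'\in\mathcal C_0$ satisfies $P(x')\ge-\|x'-z\|^k$, and satisfies $P(x')\ge\|x'-z\|^k/A$ if $\delta/\Lambda\le\|x'-z\|\le\Lambda\delta$;*
3. *$(z,P)$ and $(y,Q)$ are $\Lambda$-homogeneous at scale $\delta$.*

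*Then $\|y-z\|\le C\Lambda^{-\gamma}\delta$.*

**Algorithm.** For the set $X$ of points evaluated so far, let

$$\ell_X(x)=\inf\{\tilde f(x):\tilde f\in\mathcal F(1),\ T_y\tilde f=T_yf\text{ for all }y\in X\}.$$

The competing functions are uniformly Lipschitz, so $\ell_X$ is continuous. By (1), $0\le f-\ell_X\le2\operatorname{dist}(\cdot,X)^k$. We first evaluate the vertices of $\mathcal C_0$, and then repeat the following round. The constant $A_0$ is fixed in the proof below.

1. Choose a minimizer $x$ of $\ell_X$, and set $\mathrm{lb}=\ell_X(x)$ and $\delta=\operatorname{dist}(x,X)$. Evaluate at $x$. If $f(x)-\mathrm{lb}\le\epsilon$, return $x$ and $\mathrm{lb}$.
2. Call $(y,Q)$ a *candidate* if $y\in\mathcal C_0\cap B_{A_0\delta}(x)$ and $|Q-(T_xf-f(x))|\le A_0\delta^k$ on $B_\delta(x)$. Find the largest power of two $\Lambda\in[2,1/\epsilon]$ for which some candidate is $\Lambda$-homogeneous at scale $\delta$, and evaluate at the point $y$ of one such candidate. If there is no such $\Lambda$, skip this step.

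**Theorem 2.** *The algorithm is valid on $\mathcal F(1)$. On every $f\in\mathcal F(1)$, its number of evaluations satisfies the following bounds.*

1. **All orders.** *It is $O(N(f,\epsilon)\log(1/\epsilon))$.*
2. **Orders one and two.** *If $k\le2$, it is $O(N(f,\epsilon))$.*
3. **Non-exceptional orders.** *If $k\ge3$ and $(d,k)$ is not exceptional, it is $O(N(f,\epsilon)\log\log(1/\epsilon))$.*

*Proof.* Let $Z$ be a smallest certificate together with the vertices of $\mathcal C_0$. Then $n=|Z|\lesssim N(f,\epsilon)$. We always have $\mathrm{lb}\le f_*$, so every round that does not return satisfies

$$\Delta(x)\le2(f(x)-\mathrm{lb})\le4\delta^k,\qquad\text{and hence}\qquad\delta\gtrsim\max\{s(x),\epsilon^{1/k}\}.\tag{4}$$

The point $x$ is at distance at least $\delta$ from all earlier points. Thus the algorithm stops, and it is valid. It remains to count the rounds that do not return.

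By Lemma 1(1), we can choose a constant multiple $a_0$ of $\epsilon^{1/k}$ such that $\Delta(x)\le\epsilon/(1-\alpha)$ implies $s(x)<a_0$. By (4) and a volume argument, $O(n)$ rounds have $s(x)<a_0$, and $O(1)$ rounds have $x$ in any given cell.

By Lemma 2(2), it now suffices to fix an empty annulus with parameters $z,a,b$ and count the rounds for which $x$ lies in it and $s(x)\ge a_0$. We consider only these rounds from here on. Write $\rho=\|x-z\|$. Since $s(x)\ge\rho/2$, (4) gives $\rho\lesssim\delta$. We use two facts.

**(a)** *For every $t>0$, only $O(1)$ rounds have $\delta\in[t,2t]$.* Their points are $t$-separated and lie within $O(t)$ of $z$.

**(b)** *If $y$ was evaluated before a round, then in that round $\rho\le4M\|y-z\|$, and consequently $\delta\le(4M+1)\|y-z\|$.*

To prove (b), suppose that $\|y-z\|<\rho/(4M)$. Then $\rho/2\le\|x-y\|\le2\rho$. Every point of $Z$ has distance from $y$ either below $\rho/(2M)$ or above $3M\rho$. Lemma 1(2) therefore applies, and

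$$\Delta(x)-\epsilon\le f(x)-\ell_X(x)\le\alpha\Delta(x).$$

This contradicts $s(x)\ge a_0$.

We now prove the three claims.

1. In every round $\epsilon^{1/k}\lesssim\delta\le2\sqrt d$. By (a), the annulus has $O(\log(1/\epsilon))$ rounds.

2. Suppose a vertex of $\mathcal C_0$ is within $b$ of $z$. Since it belongs to $Z$, its distance from $z$ is below $a/(4M)$. By (b), the annulus has no rounds.

Otherwise put $b'=b/\sqrt d$. We claim that every round has $\delta\gtrsim b$. This is clear if $\rho\ge b'$. If $\rho<b'$, then $a<b'$, and $x$ lies in the box $\Pi=\mathcal C_0\cap(z+[-b',b']^d)$. No vertex of $\Pi$ is a vertex of $\mathcal C_0$, so each has distance from $z$ in $[b',b]$. By Lemma 1(3), $P_z\gtrsim b^k$ at these vertices. Since $P_z$ is affine, the same holds throughout $\Pi$. Hence

$$b^k\lesssim P_z(x)\le\Delta(x)+\rho^k\lesssim\delta^k,$$

as claimed. All rounds have $x\in B_b(z)$, so there are $O(1)$ of them.

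3. We have

$$P_z-(T_xf-f(x))=T_zf-T_xf+\Delta(x).$$

By (1), the $j$-th derivative of $T_zf-T_xf$ at $x$ has norm at most $\rho^{k-j}$ for $j<k$. Together with (4) and $\rho\lesssim\delta$, this shows that $(z,P_z)$ is a candidate in every round, provided the constant $A_0$ is large enough. Fix such an $A_0$.

By (b) and $\rho\lesssim\delta$, every round after the first has $\delta\in I=[c'a,(4M+1)b]$, for a constant $c'>0$. Let $S(\Lambda)$ consist of those $\delta\in I$ for which $\delta<\Lambda a$, or $\delta>b/\Lambda$, or $(z,P_z)$ is not $\Lambda$-homogeneous at scale $\delta$. By Proposition 1,

$$S(\Lambda)\text{ is covered by }O(1)\text{ intervals of the form }[t,\Lambda^{O(1)}t].\tag{5}$$

Let $\Lambda\in[2,1/\epsilon]$ be a power of two, and consider a round with $\delta\in I\setminus S(\Lambda)$. The candidate $(z,P_z)$ is $\Lambda$-homogeneous, so the chosen candidate $(y,Q)$ is too. Proposition 2 applies with $P=P_z$ and a constant $A$. Its first assumption holds because both pairs are candidates. Its second follows from (1) and Lemma 1(3).

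Thus $\|y-z\|\lesssim\Lambda^{-\gamma}\delta$. By (b), there is a constant power of two $\Lambda_0\ge2$ such that, if $\Lambda\ge\Lambda_0$, the scale $\delta'$ of every later round satisfies

$$\delta'\le\Lambda^{-\gamma/2}\delta.\tag{6}$$

Put $\Lambda_j=\Lambda_0^{2^j}$, and let $J$ be the last index with $\Lambda_J\le1/\epsilon$. We count the rounds in $J+2$ groups.

- The rounds with $\delta\in S(\Lambda_0)$ number $O(1)$, by (a) and (5).
- Fix $j<J$. The scales in $S(\Lambda_{j+1})\setminus S(\Lambda_j)$ lie in $O(1)$ intervals with endpoint ratio $\Lambda_j^{O(1)}$. By (6), they decrease by a factor of at least $\Lambda_j^{\gamma/2}$ from one round of the group to the next. So the group has $O(1)$ rounds.
- The scales in $I\setminus S(\Lambda_J)$ decrease by a factor of at least $\Lambda_J^{\gamma/2}\ge\epsilon^{-\gamma/4}$ each time. Since $\epsilon^{1/k}\lesssim\delta\le2\sqrt d$, this group also has $O(1)$ rounds.

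As $J=O(\log\log(1/\epsilon))$, the proof is complete. ∎

## 6 Lower bounds

The factors in Theorem 2 are necessary even for functions whose exact minimum is certified by a single evaluation.

**Theorem 3.** *Let $k\ge3$. For every algorithm valid on $\mathcal F(1)$ and every small $\epsilon$, there is a $C^\infty$ function $f\in\mathcal F(1)$, with a unique and interior minimizer and with $N(f,0)=1$, on which the algorithm makes*

1. *$\Omega(\log\log(1/\epsilon))$ evaluations;*
2. *$\Omega(\log(1/\epsilon))$ evaluations, if $(d,k)$ is exceptional.*

*Proof.* Write $x=(u,x_2,\ldots,x_d)$, and let $|\theta|\le1/2$. For the first claim set $m=2$ and

$$G_\theta=K\Big[(u-\theta)^2+\sum_{i\ge2}x_i^2\Big],\qquad x_\theta=(\theta,0,\ldots,0).$$

For the second set $m=k$ and

$$G_\theta=K\Big[(u-\theta)^k+(2-u^{k-4})(x_2-u^2)^2+\sum_{i\ge3}x_i^2\Big],\qquad x_\theta=(\theta,\theta^2,0,\ldots,0).$$

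In both cases $G_\theta$ has degree less than $k$. In the second case this holds because the two $u^k$ terms cancel and $k>4$. Moreover, for a large constant $K$,

$$G_\theta(x)\ge(\kappa+1)\|x-x_\theta\|^k\quad\text{on }\mathcal C_0.\tag{7}$$

In the second case this uses that $k$ is even, that $2-u^{k-4}\ge1$, and that $|x_2-\theta^2|\le|x_2-u^2|+2|u-\theta|$.

An adversary maintains an interval $[\theta-r,\theta+r]\subseteq[-1/2,1/2]$ and a smooth $f\in\mathcal F(1)$ consistent with all its answers. The slab $\{|u-\theta|\le r\}$ contains no evaluated point, and $f=G_\theta$ on it. Initially $\theta=0$, $r=1/2$ and $f=G_0$.

Fix a smooth $\chi$ supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. Suppose the algorithm asks for a point with first coordinate $u_0$. Put $\sigma=\eta r^{k-m+1}$, where $\eta\le1/4$ is a small constant. Choose $\theta'\in\{\theta,\theta+\sigma\}$ with $|u_0-\theta'|\ge\sigma/2$, and set

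$$f'=f+\chi\!\left(\frac{u-\theta}{r}\right)(G_{\theta'}-G_\theta),\qquad r'=\sigma/4 .$$

The adversary answers according to $f'$.

The difference $G_{\theta'}-G_\theta$ equals $K[(u-\theta')^m-(u-\theta)^m]$. Its $j$-th derivative on the old slab is $O(\sigma r^{m-1-j})$. Hence the added term has $k$-th derivative $O(\sigma r^{m-1-k})=O(\eta)$. This term is supported in the old slab, where $D^kf=0$, so $f'\in\mathcal F(1)$ for small $\eta$. Earlier answers are unchanged. The new slab avoids the new point and lies where $\chi=1$. Thus $(f',\theta',r')$ has the required properties.

At every stage $T_{x_\theta}f=G_\theta$. By (1) and (7), any $\tilde f\in\mathcal F(\kappa)$ with this Taylor polynomial satisfies $\tilde f(x)\ge\|x-x_\theta\|^k$. So $f_*=0$, the unique minimizer is $x_\theta$, and $\{x_\theta\}$ is a $0$-certificate.

Suppose the algorithm stops at this stage. The function $f-r^k\beta((\cdot-x_\theta)/r)$ is in $\mathcal F(1)$ and gives the same answers, so $\mathrm{lb}\le-\beta(0)r^k$. Since $f\ge0$, validity requires $\beta(0)r^k\le\epsilon$.

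The successive radii satisfy $r_{t+1}=(\eta/4)\,r_t^{k-m+1}$. For $m=2$ this gives $\log(1/r_t)\lesssim(k-1)^t$. For $m=k$ it gives $\log(1/r_t)\lesssim t+1$. Both claims follow. ∎

For $k=3$ the construction works on all of $\mathbb R^d$, and its functions satisfy the assumptions of Theorem 1 with fixed $h$ and $L_2$. The lower bound therefore also applies to algorithms which, like qBnB(3), assume an unconstrained problem and may evaluate outside the cube.

## 7 Conclusions and future work

We determined the cost of finding a certificate, relative to the smallest one, for every order of smoothness and every dimension. The $\log\log(1/\epsilon)$ cost of the Newton iterations in qBnB(3) is necessary, and it is sufficient even on degenerate problems. The same cost suffices at all higher orders except the even orders from six on, where a binary search can be forced in dimension at least two.

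Three questions remain. We have not controlled the constants as $d$ grows or as $\kappa\to1$. We do not know whether Theorem 2(3) holds for odd $k\ge5$ when the algorithm, like the certificate, must be valid on $\mathcal F(\kappa)$. Finally, it would be useful to replace the second step of our algorithm by one as simple as a Newton iteration.

## A Approximately homogeneous polynomials

We use three standard facts from semialgebraic geometry [18, 19].

- **(S1)** Sets and functions defined by first order formulas in polynomial inequalities are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(S2)** In a semialgebraic family of subsets of $\mathbb R$, each member is a union of boundedly many points and intervals. In a semialgebraic family of functions of one variable, each domain splits into boundedly many points and open intervals on which the function is monotone and $C^4$.
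- **(S3)** A semialgebraic function on $[2,\infty)$ is either eventually zero or asymptotic to $a\Lambda^q$, with $a\ne0$ and $q$ rational.

We also use convergence of closed sets in the sense of Painlevé and Kuratowski [20, Chapter 4]. Every sequence of closed sets $E_n$ meeting a fixed ball has a subsequence converging to a nonempty closed set $E$. Convergence is equivalent to pointwise convergence of the distance functions. In that case $E$ consists of the limits of sequences $w_n\in E_n$, and it contains all cluster points of such sequences.

### A.1 Proof of Proposition 1

Call a scale *bad* if $(y,P)$ is not $\Lambda$-homogeneous there. By (S1) and (S2), the bad scales form $O(1)$ points and intervals, uniformly in $y,P,\Lambda$. For the same reason, each function $\delta\mapsto\phi_{y,P}(w,\delta)\in[0,1]$ has total variation $O(1)$.

Fix $\Lambda$ and a finite $1/(4\Lambda)$-net $W$ of the ball $\|w\|\le\Lambda$. The function $\phi_{y,P}$ is $1$-Lipschitz in $w$. So if $\delta$ is bad, then for some $w\in W$ the variation of $\phi_{y,P}(w,\cdot)$ on $[\delta,2\delta]$ is at least $1/(2\Lambda)$. Consequently an interval of bad scales contains at most $O(\Lambda|W|)$ nonoverlapping intervals $[\delta,2\delta]$.

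Let $R(\Lambda)\ge1$ be the supremum of $t'/t$ over all $y,P$ and all intervals $[t,t']$ of bad scales, with value $1$ if there are none. We have shown that $R(\Lambda)$ is finite. It is also nondecreasing and semialgebraic. By (S3), $R(\Lambda)\le\Lambda^C$ for all $\Lambda\ge2$ and some constant $C$. ∎

### A.2 Partial minima of cubics

The following lemma is the reason that $k=4$ is not exceptional.

**Lemma 3.** *Suppose $k=4$ or $d=1$. Let $P$ have degree less than $k$, let $\Pi$ be a compact box, and let $l$ be a nonzero linear functional. Put*

$$\psi(t)=\min\{P(\xi):\xi\in\Pi,\ l(\xi)=t\}.$$

*Then $l(\Pi)$ splits into at most $m_0(d,k)$ points and open intervals, such that on each interval $\psi$ is $C^k$ and $\psi^{(k)}\le0$.*

*Proof.* If $d=1$, then $\psi$ is a polynomial of degree less than $k$. So let $k=4$. By (S1) and (S2), we can select minimizers $\xi(t)$ and split $l(\Pi)$ into boundedly many pieces, so that on each open interval $\xi(t)$ is $C^4$ and lies in the relative interior of one face $F$ of $\Pi$. We allow $F=\Pi$.

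Fix $t$ in such an interval, and let $\zeta(\tau)=\xi(t)+\tau\xi'(t)$. For small $|\tau|$ we have $\zeta(\tau)\in F$ and $l(\zeta(\tau))=t+\tau$. The vector $e=\zeta(\tau)-\xi(t+\tau)$ has norm $O(\tau^2)$, is parallel to $F$, and lies in $\ker l$. Since $\xi(t+\tau)$ minimizes $P$ on its slice and is relatively interior to $F$, we have $\nabla P(\xi(t+\tau))\cdot e=0$. Therefore

$$0\le P(\zeta(\tau))-\psi(t+\tau)=O(\|e\|^2)=O(\tau^4).$$

The fourth derivative of this difference at $\tau=0$ is thus nonnegative. It equals $-\psi^{(4)}(t)$, because $P(\zeta(\tau))$ has degree at most three in $\tau$. ∎

### A.3 Proof of Proposition 2

Let $\mu(\Lambda)\le2A$ be the supremum of $\|y-z\|/\delta$ over all configurations satisfying the assumptions, with value $0$ if there are none. This function is nonincreasing and semialgebraic. By (S3), it suffices to show that it tends to zero.

Suppose it does not. Then there are configurations with $\Lambda_n\to\infty$ and

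$$v_n=(y_n-z_n)/\delta_n\to v\ne0.$$

**Passing to a limit.** By assumption 1, the polynomials

$$q_n(\xi)=\delta_n^{-k}(Q_n-P_n)(z_n+\delta_n\xi)$$

are uniformly bounded on unit balls with bounded centers. We may therefore assume that they converge to a polynomial $q$. The sets $E_n=E(z_n,P_n,\delta_n)$ contain the bounded points $((x_n-z_n)/\delta_n,A)$, so we may also assume that they converge to a nonempty closed set $E$.

By assumption 2, $E$ is the epigraph of a lower semicontinuous function $\Phi:\mathbb R^d\to[0,\infty]$, not identically infinite, with

$$\Phi(\xi)\ge\|\xi\|^k/A.\tag{8}$$

Here the first inequality in assumption 2 gives (8) at $\xi=0$, and the second gives it elsewhere. Since

$$E(y_n,Q_n,\delta_n)=\{(\xi-v_n,\ h+q_n(\xi)):(\xi,h)\in E_n\},$$

these sets converge to the epigraph of

$$\Psi(\xi)=\Phi(\xi+v)+q(\xi+v).$$

Replacing $\delta$ by $\tau\delta$ transforms a rescaled epigraph by the map $(\xi,h)\mapsto(\xi/\tau,h/\tau^k)$. By assumption 3, both limit sets are invariant under this map for $\tau\in[1,2]$, and hence for all $\tau>0$. So $\Phi$ and $\Psi$ are positively homogeneous of degree $k$.

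Both functions are lower semicontinuous, finite somewhere and nowhere equal to $-\infty$. Hence $\Phi(0)=\Psi(0)=0$. It follows that $\Phi(v)=-q(v)$ and $\Psi(-v)=q(0)$ are finite. For $t<1$,

$$\Phi(tv)=(1-t)^k\Psi(-v)-q(tv).$$

The right hand side is a polynomial in $t$, and it equals $\Phi(v)t^k$ for $0<t<1$. Together with homogeneity and (8), this gives

$$\Phi(tv)=\Phi(v)\,t^k\quad\text{for all }t\in\mathbb R,\qquad0<\Phi(v)<\infty.\tag{9}$$

**Odd $k$.** Taking $t=-1$ in (9) contradicts (8).

**The remaining cases.** Now $k=4$ or $d=1$. Let $l(\xi)=\langle\xi,v\rangle/\|v\|^2$, $c_1=\|v\|^k/A$ and $c_2=2\Phi(v)$. Choose

$$B>\max\{4,\ k2^{k+1}c_2/c_1\},\qquad J=km_0+1,\qquad R>B^J\|v\|.$$

Let $\psi_n$ be the partial minimum in Lemma 3 for the polynomial $\delta_n^{-k}P_n(z_n+\delta_n\xi)$ on the box $\delta_n^{-1}(\mathcal C_0-z_n)\cap[-R,R]^d$.

For large $n$, assumption 2 gives $\psi_n(t)\ge c_1t^k$ for all $t\ge1$ in its domain. By (9), each point $(B^jv,\Phi(v)B^{jk})$ with $1\le j\le J$ is a limit of points of $E_n$. So there are $t_{j,n}\to B^j$ with $\psi_n(t_{j,n})\le c_2t_{j,n}^k$ for large $n$.

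Fix a large $n$. By the choice of $J$, some $k+1$ of these numbers, $t_0<\cdots<t_k$, lie in one interval on which $\psi_n^{(k)}\le0$. Their consecutive ratios are at least $B/2\ge2$. The mean value theorem for divided differences gives

$$\sum_{i=0}^k\frac{\psi_n(t_i)}{\prod_{j\ne i}(t_i-t_j)}\le0.$$

The term with $i=k$ is at least $c_1$. Since $|t_i-t_j|\ge\max\{t_i,t_j\}/2$, each of the other $k$ terms has absolute value at most $2^kc_2t_i/t_k\le2^{k+1}c_2/B$. By the choice of $B$ the sum is positive, a contradiction. ∎
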